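# Optimal Debiased Distribution Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased compression summarizes a target distribution $\mathbb P$ using a few of $n$ input points that may have been drawn from the wrong distribution. For the smoothest kernels, the Stein Kernel Thinning methods of Li, Dwivedi, and Mackey (2024) return $m\le\sqrt n$ equal-weighted points with $\widetilde O(1/m)$ excess maximum mean discrepancy (MMD) in time at least $n^{1.5}$. For kernels with metric entropy $\varepsilon^{-\alpha}$, $\alpha<2$, their bound weakens to $\widetilde O(m^{\alpha/2-1})$. We give deterministic algorithms that improve both the error and the cost. In the first case they deliver $O(1/m)$ excess MMD on bounded inputs, for every $m$, in $n\operatorname{polylog}(m)$ time. In the second they deliver $O(m^{-1/\alpha})$ with simplex weights and $O(m^{-\min(1,1/\alpha)})$ with equal weights, with an extra $\sqrt{\log m}$ in the latter at $\alpha=1$. Matching lower bounds show that the coreset sizes and the numbers of kernel evaluations are optimal up to constants over both kernel classes. The main tool is a dimension-free cutting-plane method that solves the simplex reweighting problem at the entropy rate of an arbitrary kernel.

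## 1 Introduction

Distribution compression replaces a target $\mathbb P$ with a small weighted point set, called a coreset, so that costly downstream computations are run only a few times. Kernel thinning (Dwivedi and Mackey, 2024), Compress++ (Shetty et al., 2022), and recombination (Hayakawa et al., 2022) beat the $m^{-1/2}$ error of $m$ i.i.d. points, provided that their input already represents $\mathbb P$ well.

Markov chain output often does not, because of burn-in, tempering, or approximate transitions. The natural benchmark is then the best simplex reweighting of the input (Liu and Lee, 2017). Stein thinning (Riabiz et al., 2022) approaches this benchmark at the rate $\sqrt{\log(m)/m}$. Li, Dwivedi, and Mackey (2024), henceforth LDM, obtained better-than-i.i.d. rates with Stein Kernel Thinning (SKT) and its low-rank and weighted variants; see also the survey of Liu et al. (2026, Sec. 6.3.4).

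These guarantees leave three gaps. The excess error stops improving at $n^{-1/2}$. Every variant takes at least $n^{1.5}$ time. And for kernels of finite smoothness, the SKT rate $m^{\alpha/2-1}$ is no better than i.i.d. once $\alpha\ge1$.

**Table 1: Guarantees for debiased distribution compression.** Inputs and kernel diagonals are bounded, $2\le m\le n$, and constants are omitted. One kernel evaluation costs $d_k$. The kernel classes are defined in Assum. 2 and $\varphi_\alpha$ in (4). Methods in bold are new, and their errors are optimal for their sizes (Thm. 4).

| Kernel | Method | Weights | Size | Excess MMD | Runtime | Source |
|---|---|---|---|---|---|---|
| LogGrowth | Low-rank SKT | equal | $\sqrt n$ | $\widetilde O(n^{-1/2})$ | $\widetilde O(d_kn^{1.5})$ | LDM, Thm. 5 |
| LogGrowth | **Low-rank SLT** | equal | $m$ | $1/m$ | $d_kn\log^{\alpha-1}m+n\log^{2\alpha-1}m$ | Cor. 2 |
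| LogGrowth | Low-rank Stein Recombination | simplex | $\log^{2\alpha+\epsilon}n$ | $\widetilde O(n^{-1/2})$ | $\widetilde O(d_kn+n^{1.5})$ | LDM, Thm. 6 |
| LogGrowth | **Low-rank SLD** | simplex | $\log^{\alpha-1}n$ | $n^{-c}$, any fixed $c$ | $d_kn\log^{\alpha-1}n+n\log^{2\alpha-1}n$ | Thm. 2 |
| PolyGrowth | SKT | equal | $m\le\sqrt n$ | $m^{\alpha/2-1}\sqrt{\log n}$ | $d_kn^2$ | LDM, Thm. 3 |
| PolyGrowth | **SLT** | equal | $m$ | $\varphi_\alpha(m)$ | $d_knm+nm^2+m^4$ | Cor. 2 |
| PolyGrowth | **SLD** | simplex | $m$ | $m^{-1/\alpha}$ | $d_knm+nm^2+m^4$ | Cor. 1 |

We address these gaps with four contributions, summarized in Tab. 1. First, we introduce *Stein Lewis Debiasing* (SLD, Alg. 1). For any kernel and any input, it reaches excess MMD $O(\varepsilon)$ with a number of points proportional to the log covering number of the kernel at scale $\varepsilon$. Second, a low-rank variant (Alg. 2) runs in near-linear time for the smoothest kernels. Third, *Stein Lewis Thinning* (SLT) rounds these solutions to equal weights (Alg. 3). Finally, we prove matching lower bounds on coreset size and on kernel evaluations.

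**Related work.** Carrell et al. (2025) sharpened the analysis of unbiased thinning. Their results do not affect the debiasing step of SKT, and under the eigenvalue decay implied by PolyGrowth their bound is at best of order $m^{-2/(2+\alpha)}$. Hayakawa (2026) bounds the optimal simplex error for i.i.d. draws from $\mathbb P$ and approaches it by Frank–Wolfe at the rate $T^{-1/2}$ in $T$ steps. Neumayer et al. (2026) obtain positive rules with optimal spectral rates by sampling from a tailored Lewis density, whereas our points are given and biased. The results closest to Thm. 1 are the entropy rates for orthogonal greedy algorithms (Siegel and Xu, 2022; Li and Siegel, 2023) and for greedy kernel quadrature (Karvonen and Santin, 2026). These use unconstrained signed weights. We borrow their idea of bounding Gram determinants by entropy.

Our algorithm follows the inscribed-ellipsoid and volumetric cutting-plane methods (Tarasov et al., 1988; Vaidya, 1996), whose classical iteration bounds scale with the ambient dimension. Its potential is built from $\ell_1$ Lewis weights (Lewis, 1978), updated by the iteration of Cohen and Peng (2015). Lee and Sidford (2019) used Lewis weights to build barriers for linear programs. The selection rule resembles the second-order perceptron (Cesa-Bianchi et al., 2005), and points are dropped as in Wolfe (1976).

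**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_{n-1}$ for the probability simplex in $\mathbb R^n$, $e_i$ for a standard basis vector, and $\|w\|_0$ for the support size of $w$. For positive definite $H$, $\|u\|_H^2=u^\top Hu$. The principal submatrix of $K$ indexed by $J$ is $K_J$, and $\|\cdot\|_F$ is the Frobenius norm. Runtimes count exact real operations, and a $j\times j$ eigendecomposition is charged $O(j^3)$. The symbol $\widetilde O$ hides powers of $\log n$.

## 2 Debiasing at the Entropy Rate

We are given arbitrary points $\mathcal S_n=(x_i)_{i=1}^n$ in $\mathbb R^d$ and access $\mathbb P$ through a kernel $k$, such as a Stein kernel.

**Assumption 1 (Mean-zero kernel).** $\int\sqrt{k(x,x)}\,d\mathbb P(x)<\infty$ and $\int k(\cdot,x)\,d\mathbb P(x)\equiv0$.

This assumption is in force throughout. Let $K=(k(x_i,x_j))_{i,j\in[n]}$ and $\kappa^2=\max_iK_{ii}$. The MMD between $\sum_iw_i\delta_{x_i}$ and $\mathbb P$ is $\mathrm{MMD}(w)=\sqrt{w^\top Kw}$, and the benchmark is
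$$\mathrm{MMD}_{\mathrm{OPT}}=\min_{w\in\Delta_{n-1}}\mathrm{MMD}(w).$$
LDM bound the excess $\Delta\mathrm{MMD}(w)=\mathrm{MMD}(w)-\mathrm{MMD}_{\mathrm{OPT}}$. For $w\in\Delta_{n-1}$ we bound the larger quantity
$$\mathcal E(w)=\sqrt{\mathrm{MMD}(w)^2-\mathrm{MMD}_{\mathrm{OPT}}^2}\ \ge\ \Delta\mathrm{MMD}(w).$$

A coreset of size $m$ is a vector $w$ with $\|w\|_0\le m$. It is *constant-preserving* if $\mathbf 1^\top w=1$, *simplex-weighted* if $w\in\Delta_{n-1}$, and *equal-weighted* if $w\in\Delta_{n-1}\cap(\mathbb N_0/m)^n$. As in LDM, an equal-weighted coreset may repeat points.

### 2.1 Kernel assumptions

Our algorithms need no smoothness information. To state explicit rates we use the two classes of LDM. Let $\mathcal N_k(X,\eta)$ be the smallest size of an $\eta$-net, in the supremum norm on $X$, of the unit ball of the reproducing kernel Hilbert space of $k$. Let $\mathcal B(R)$ be the centered Euclidean ball of radius $R$.

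**Assumption 2 (Kernel growth).** For some $\mathfrak C>0$ and $\beta\ge0$, and all $R>0$ and $\eta\in(0,1)$,
$$\log\mathcal N_k(\mathcal B(R),\eta)\le\mathfrak C(R+1)^\beta\cdot\begin{cases}\eta^{-\alpha}&\text{PolyGrowth}(\alpha,\beta),\ 0<\alpha<2,\\ \log^\alpha(e/\eta)&\text{LogGrowth}(\alpha,\beta),\ \alpha\ge1.\end{cases}$$

Only the zero kernel satisfies the second bound with $\alpha<1$. Stein kernels with a Gaussian or inverse multiquadric base kernel and a polynomially bounded score are LogGrowth$(d+1,2d+\epsilon)$ for every $\epsilon>0$ (LDM, Prop. 1). We set
$$R_n=\max_i\|x_i\|_2\vee1,\qquad A=\mathfrak C(R_n+1)^\beta\vee1,\qquad\bar\kappa=\kappa\vee1 .$$
Following LDM, we call the input *$\gamma$-slow-growing* if $R_n=O(\log^\gamma n)$ and $\kappa=\widetilde O(1)$.

### 2.2 Volume numbers

Our general guarantees depend on $K$ through a single function.

**Definition 1 (Volume numbers).** Let $D_j=\max_{|J|=j}\sqrt{\det K_J}$, with $D_0=1$ and $D_j=0$ for $j>n$. For real $t\ge0$, let $\nu_t$ be the smallest nonnegative number such that
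$$D_j\le e^t(\nu_t\sqrt j)^j\quad\text{for all }j\ge1.\tag{1}$$

The next lemma, proved in App. A, bounds $\nu_t$ by both the i.i.d. rate and the entropy rate.

**Lemma 1 (Volume number bounds).** The function $t\mapsto\nu_t$ is nonincreasing, and

(a) $\kappa e^{-t}\le\nu_t\le\kappa\min(1,t^{-1/2})$;

(b) $\nu_t\le\eta$ whenever $\log\mathcal N_k(\mathcal S_n,\eta)\le t$;

(c) replacing $K$ by $\widehat K$ with $0\preceq\widehat K\preceq K$ does not increase $\nu_t$.

In particular, Assum. 2 gives
$$\nu_t\le\begin{cases}\bar\kappa\,(A/t)^{1/\alpha}&\text{PolyGrowth},\ t>0,\\ \exp\big(1-(t/A)^{1/\alpha}\big)&\text{LogGrowth},\ t>A.\end{cases}\tag{2}$$

### 2.3 Simplex-weighted coresets via Stein Lewis Debiasing

Assume $\kappa>0$, since otherwise any single point is optimal. Let $v_1,\dots,v_n$ be vectors with Gram matrix $K/\kappa^2$, and set
$$u_i=(v_i,1),\qquad y=(0,1),\qquad Ua=\sum_ia_iu_i.$$
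Simplex reweighting is equivalent to minimizing $\|Ua-\Lambda y\|^2$ over $a\ge0$, for any scale $\Lambda>0$, and then normalizing $a$.

SLD trades this objective against a log-determinant reward for spreading weight over many directions. When it can no longer gain a constant in this trade-off, it records an error certificate and doubles $\Lambda$. The reward is built from the matrix
$$G(a,H)=I+\sum_i\frac{a_i}{\|u_i\|_{H^{-1}}}\,u_iu_i^\top.\tag{3}$$
A fixed point $H=G(a,H)$ defines regularized $\ell_1$ Lewis weights. One fixed-point update per iteration will suffice.

> **Algorithm 1: Stein Lewis Debiasing (SLD)**
>
> **Input:** entry access to $K$, iteration count $T$.
>
> Initialize $a\gets0$, $H\gets I$, $\Lambda\gets1$, and $(w,\hat\varepsilon)\gets(e_1,\kappa)$. Repeat $T$ times:
>
> 1. Let $S=\operatorname{supp}(a)$ and $G=G(a,H)$, and write
> $$s_i=\|u_i\|_{H^{-1}},\qquad\sigma_i=\|u_i\|_{G^{-1}},\qquad b_i=a_i/s_i,\qquad g_i=\sigma_i^2/s_i.$$
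> 2. Set $f=Ua-\Lambda y$ and $q=G^{-1}\big(f+\sum_{i\in S}b_ig_iu_i\big)$. Pick $j\in\arg\min_{i\in[n]}\langle q,u_i\rangle$.
> 3. Set $p_i=b_i(g_i-\langle q,u_i\rangle)$, $\ \delta^2=\sum_{i\in S}p_i^2/b_i+\|Up\|^2$, and $W=\sum_{i\in S}a_ig_i$.
> 4. Make the first move that applies.
>    - *Insert*, if $\langle q,u_j\rangle<0$. With $h=G^{-1}u_j/(20\sigma_j)$, set $a\gets a+e_j/(20\sigma_j)-\sum_{i\in S}b_i\langle u_i,h\rangle e_i$.
>    - *Reweight*, if $\delta\ge1$. Set $a\gets a+\theta p$ for the largest $\theta\le1/(4\delta)$ with $a+\theta p\ge0$.
>    - *Checkpoint*, otherwise. Let $\varepsilon'=\kappa\sqrt{8(2W+1)}/\Lambda$. If $\varepsilon'<\hat\varepsilon$, set $(w,\hat\varepsilon)\gets(a/\|a\|_1,\varepsilon')$. In either case set $(a,\Lambda)\gets(2a,2\Lambda)$.
> 5. *Refresh* $H\gets G(a,H)$, using the new $a$.
>
> **Return:** $w\in\Delta_{n-1}$ and the certificate $\hat\varepsilon$.

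The vectors $u_i$ are never formed in full. Like Stein thinning, SLD reads at most one column of $K$ per iteration. Our main result is proved in App. B.

**Theorem 1 (MMD guarantee for SLD).** There is a universal constant $C\ge1$ with the following property. For every positive semidefinite $K$ and every $T\in\mathbb N$, SLD returns $w\in\Delta_{n-1}$ with $\|w\|_0\le T$ and
$$\mathcal E(w)\le\hat\varepsilon\le C\,\nu_{T/C}.$$
It uses at most $n(T+1)$ kernel evaluations and $O(nT^2+T^4)$ other operations. In particular, $\mathcal E(w)\le C\eta$ as soon as $T\ge C\log\mathcal N_k(\mathcal S_n,\eta)$.

By Lem. 1(a), the bound is always $O(\kappa/\sqrt T)$, so up to a constant it is never worse than that of Stein thinning. Substituting (2) gives an explicit rate.

**Corollary 1 (SLD for PolyGrowth kernels).** If $k$ is PolyGrowth$(\alpha,\beta)$, then SLD with $T=m$ returns a simplex-weighted coreset of size $m$ with $\mathcal E(w)=O_\alpha\big(\bar\kappa(A/m)^{1/\alpha}\big)$.

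**Example 1.** On slow-growing inputs, SLD reaches excess MMD $n^{-1/2}$ with $\widetilde O(n^{\alpha/2})$ points. The bounds of LDM (Thms. 6 and 7) call for about $n^{4\alpha/(2-\alpha)}$ simplex-weighted or $n^{2\alpha/(2-\alpha)}$ constant-preserving points. The latter bound also carries an additional term $2\,\mathrm{MMD}_{\mathrm{OPT}}$.

## 3 Accelerated Debiasing

For LogGrowth kernels, the numerical rank of $K$ obeys a bound that is one logarithm smaller than the entropy. We exploit this by running SLD on a pivoted Cholesky factor and then pruning the result, as in recombination.

> **Algorithm 2: Low-rank SLD**
>
> **Input:** entry access to $K$, tolerance $\varepsilon\in(0,1)$.
>
> 1. Run pivoted Cholesky, always pivoting on the largest residual diagonal entry, until the factor $F\in\mathbb R^{n\times r}$ satisfies $\max_i(K-FF^\top)_{ii}\le\varepsilon^2/4$.
> 2. Run SLD on $FF^\top$ until $\hat\varepsilon\le\varepsilon/2$. Call the output $w'$.
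> 3. By Carathéodory elimination, find $w\in\Delta_{n-1}$ with $F^\top w=F^\top w'$ and $\|w\|_0\le r+1$.
>
> **Return:** $w$.

The following guarantee is proved in App. C.

**Theorem 2 (MMD guarantee for Low-rank SLD).** For every kernel, Alg. 2 returns $w$ with $\mathcal E(w)\le\varepsilon$. If $k$ is LogGrowth$(\alpha,\beta)$ and $\ell=\log(eA/\varepsilon)$, then $\|w\|_0=O_\alpha(A\ell^{\alpha-1})$. In this case the algorithm uses $O_\alpha(nA\ell^{\alpha-1})$ kernel evaluations and $O_\alpha(nA^2\ell^{2\alpha-1}+A^4\ell^{4\alpha-2})$ other operations.

**Example 2.** On $\gamma$-slow-growing inputs, and for any fixed $c>0$, Low-rank SLD reaches excess MMD $n^{-c}$ with $O(\log^{\alpha-1+\beta\gamma}n)$ points in $\widetilde O(d_kn)$ time. Low-rank Stein Recombination guarantees $\widetilde O(n^{-1/2})$ with $\log^{2(\alpha+\beta\gamma)+\epsilon}n$ points in $\widetilde O(d_kn+n^{1.5})$ time.

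**Remark 1.** A classical finite-dimensional cutting-plane method could replace SLD in step 2, since $r$ is polylogarithmic. The dimension-free bound matters for Thm. 1 and Cor. 1, where the rank needed to approximate $K$ uniformly can be polynomially larger than the optimal coreset size.

## 4 Equal-Weighted Debiased Compression

To obtain equal weights, we round $mw$ to an integer vector by moving along directions in which $K$ is small. This is iterated rounding in the style of Beck and Fiala (1981), with spectral directions as in Larsen (2019). Let $V(z)=\sum_i(z_i-\lfloor z_i\rfloor)(\lceil z_i\rceil-z_i)$.

> **Algorithm 3: Round**
>
> **Input:** $K$, weights $w\in\Delta_{n-1}$, output size $m$.
>
> Initialize $z\gets mw$ and $\lambda\gets0$. While $J=\{i:z_i\notin\mathbb Z\}$ is nonempty:
>
> 1. Let $p$ minimize $p^\top Kp$ over unit vectors supported on $J$ with $\mathbf 1^\top p=0$. Set $\lambda\gets\lambda\vee p^\top Kp$.
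> 2. Intersect the line $z+\mathbb Rp$ with the box $\prod_i[\lfloor z_i\rfloor,\lceil z_i\rceil]$. Replace $z$ by the endpoint with the smaller value of $z^\top Kz+\lambda V(z)$.
>
> **Return:** $z/m$.

*Stein Lewis Thinning* (SLT) is SLD followed by Round. *Low-rank SLT* is Low-rank SLD with $\varepsilon=1/m$ followed by Round. The next two results are proved in App. D.

**Theorem 3 (MMD guarantee for SLT).** For every kernel and all $m,T\in\mathbb N$, SLT returns an equal-weighted coreset $w$ of size $m$ with
$$\mathcal E(w)^2\le C^2\nu_{T/C}^2+\frac8{m^2}\sum_{j=1}^{T-1}j\,\nu_j^2 .$$
It uses at most $n(T+1)$ kernel evaluations and $O(nT^2+T^4)$ other operations.

To state explicit rates, define
$$\varphi_\alpha(m)=\begin{cases}1/m&\alpha<1,\\ \sqrt{\log(em)}/m&\alpha=1,\\ m^{-1/\alpha}&1<\alpha<2.\end{cases}\tag{4}$$

**Corollary 2 (Equal-weighted rates).** Let $m\ge2$.

(a) If $k$ is PolyGrowth$(\alpha,\beta)$, then SLT with $T=\lceil m^{\min(1,\alpha)}\rceil$ satisfies $\mathcal E(w)=O_\alpha\big(\bar\kappa A^{1/\alpha}\varphi_\alpha(m)\big)$.

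(b) If $k$ is LogGrowth$(\alpha,\beta)$, then Low-rank SLT satisfies $\mathcal E(w)=O_\alpha\big(\bar\kappa\sqrt{A\log^\alpha(eA)}/m\big)$, within the cost bounds of Thm. 2 for $\varepsilon=1/m$.

**Example 3.** Take slow-growing inputs and a LogGrowth kernel. Suppose that $\mathrm{MMD}_{\mathrm{OPT}}=O(n^{-1/2})$, as LDM (Thm. 1) establish in probability for a broad class of off-target Markov chains. Then Low-rank SLT returns $\lceil\sqrt n\rceil$ equal-weighted points with $\widetilde O(n^{-1/2})$ MMD to $\mathbb P$ in $\widetilde O(d_kn)$ time, compared with $\widetilde O(d_kn^{1.5})$ for Low-rank SKT.

**Example 4.** Take slow-growing inputs, a PolyGrowth kernel, and $m\le\sqrt n$. SLT runs in $O(d_kn^{1.5}+n^2)$ time, within the runtime bound of SKT. Its error exponent $\min(1,1/\alpha)$ exceeds both the SKT exponent $1-\alpha/2$ and the i.i.d. exponent $1/2$ for every $\alpha\in(0,2)$.

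## 5 Lower Bounds for Debiased Compression

We now show that these guarantees cannot be improved under Assum. 2. Fix a target $\mathbb P$ with a positive Lebesgue density and any $n$ distinct input points. Fix also $(\mathfrak C,\alpha,\beta)$ and one of the two growth conditions, with $\alpha>1$ for LogGrowth. Let $\mathcal K$ be the class of kernels with $\kappa\le1$ that satisfy Assum. 1 and this condition. Set
$$\big(m_\star(\varepsilon),\ \varphi(m)\big)=\begin{cases}\big(\varepsilon^{-\alpha},\ \varphi_\alpha(m)\big)&\text{PolyGrowth},\\ \big(\log^{\alpha-1}(1/\varepsilon),\ 1/m\big)&\text{LogGrowth}.\end{cases}$$

**Theorem 4 (Size and evaluation lower bounds).** There are $c,\varepsilon_0>0$, depending only on $(\mathfrak C,\alpha)$, such that the following hold.

(a) Let $0<\varepsilon\le\varepsilon_0$ and $n\ge m_\star(\varepsilon)$. For some $k\in\mathcal K$, every constant-preserving $w$ with $\|w\|_0\le c\,m_\star(\varepsilon)$ has $\Delta\mathrm{MMD}(w)>\varepsilon$.

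(b) Let $0<\varepsilon\le\varepsilon_0$ and $n\ge m_\star(\varepsilon)$. Consider a randomized algorithm that accesses $k$ by adaptively reading at most $c\,n\,m_\star(\varepsilon)$ entries of $K$ and outputs a constant-preserving $w$ of any size. For some $k\in\mathcal K$, it has $\Delta\mathrm{MMD}(w)>\varepsilon$ with probability at least $1/2$.

(c) Let $n\ge2m$. For some $k\in\mathcal K$, every equal-weighted coreset of size $m$ has $\Delta\mathrm{MMD}(w)\ge c\,\varphi(m)$.

The proof is in App. E. Part (b) uses random basis vectors, as do the kernel query lower bounds of Fernández et al. (2019). Lower bounds of order $1/m$ for equal weights also appear in Phillips and Tai (2020).

For bounded inputs, Cors. 1 and 2 and Thm. 2 therefore give the optimal size for all three coreset types. The optimal number of kernel evaluations for excess MMD $\varepsilon$ is $\Theta(n\,m_\star(\varepsilon))$. In particular, negative weights bring no worst-case benefit.

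## 6 Conclusions and Future Work

We have determined, up to constants, the coreset size and the number of kernel evaluations needed for debiased compression of bounded inputs under both growth conditions. For LogGrowth kernels the total runtime is near-linear in $n$.

Several questions remain. For PolyGrowth kernels, the $nT^2$ arithmetic cost exceeds the evaluation lower bound by a factor of $T$. Our lower bounds are worst-case over a class, so a particular Stein kernel or a random input may allow smaller coresets. Finally, we have not optimized the constants, analyzed finite-precision arithmetic, or tested the algorithms empirically.

## A Volume Bounds for Kernel Matrices

We first prove Lem. 1 and then use volume numbers to bound the log-determinants that arise in SLD.

### A.1 Proof of Lem. 1: Volume number bounds

By definition, $\nu_t=\max_{j\ge1}(e^{-t}D_j)^{1/j}/\sqrt j$, which is nonincreasing in $t$. The term $j=1$ gives the lower bound in (a). Hadamard's inequality gives $D_j\le\kappa^j$, and $e^{-t/j}/\sqrt j\le\min(1,t^{-1/2})$ gives the upper bound.

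For (b), fix $J$ with $|J|=j$. Evaluating the unit ball of the Hilbert space at $(x_i)_{i\in J}$ gives the image of the Euclidean unit ball of $\mathbb R^j$ under $K_J^{1/2}$. That unit ball contains a cube of side $2/\sqrt j$, so the image has volume at least $(2/\sqrt j)^j\sqrt{\det K_J}$. The image is also covered by at most $e^t$ cubes of side $2\eta$. Hence $D_j\le e^t(\eta\sqrt j)^j$.

Part (c) holds because $\det\widehat K_J\le\det K_J$. Finally, (2) follows from (b) when $t>A$ and from $\nu_t\le\kappa$ when $t\le A$. ∎

### A.2 From volume numbers to log-determinants

**Lemma A.1 (Log-determinant bound).** Suppose $\kappa=1$. Let $b\in\mathbb R^n_{\ge0}$, $G=I+\sum_ib_iu_iu_i^\top$, and $B\ge\sum_ib_i\|u_i\|_{G^{-1}}$. Then for all $t\ge0$,
$$\log\det G\le2t+2\log(1+B)+2e\,\nu_t^2B^2+1 .$$

*Proof.* Let $z_i=(G^{1/2}+I)^{-1}u_i$. Then $\|z_i\|\le\|u_i\|_{G^{-1}}$ and
$$G^{1/2}=I+(G-I)(G^{1/2}+I)^{-1}=I+\sum_ib_iu_iz_i^\top .$$
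Expand the determinant in principal minors, and apply the Cauchy–Schwarz and Hadamard inequalities to exterior products. This gives
$$\det G^{1/2}=\sum_{J\subseteq[n]}\Big(\prod_{i\in J}b_i\Big)\det\big(\langle z_i,u_l\rangle\big)_{i,l\in J}\le\sum_{J\subseteq[n]}\Big(\prod_{i\in J}b_i\|z_i\|\Big)\Big\|\bigwedge_{i\in J}u_i\Big\| .$$
Since $u_i=(v_i,0)+y$ and $y\wedge y=0$, we have $\|\bigwedge_{i\in J}u_i\|\le D_j+jD_{j-1}$ when $|J|=j\ge1$. Also $\sum_{|J|=j}\prod_{i\in J}b_i\|z_i\|\le B^j/j!$. Using (1) and $j^j\le e^jj!$, we obtain
$$\det G^{1/2}\le(1+B)\sum_{j\ge0}\frac{D_jB^j}{j!}\le(1+B)e^t\sum_{j\ge0}\frac{(\sqrt e\,\nu_tB)^j}{\sqrt{j!}}\le(1+B)e^t\sqrt2\,\exp(e\nu_t^2B^2).$$
The last step is Cauchy–Schwarz against the sequence $2^{-j/2}$. Squaring and taking logarithms proves the claim. ∎

## B Stein Lewis Debiasing

We define a potential in App. B.1, bound its change under each move in App. B.2, and count iterations in App. B.3. By homogeneity we assume $\kappa=1$. All matrices act on the finite-dimensional span of $y,u_1,\dots,u_n$.

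### B.1 The potential

Let $\psi(x)=x/(1+x)$. For $w\in\Delta_{n-1}$,
$$\min_{\theta\ge0}\|\theta Uw-y\|^2=\min_{\theta\ge0}\big(\theta^2w^\top Kw+(\theta-1)^2\big)=\psi(w^\top Kw).$$
Hence $\psi_\star:=\min_{a\ge0}\|Ua-y\|^2=\psi(\mathrm{MMD}_{\mathrm{OPT}}^2)\le\frac12$. For $a\ge0$, define the gap
$$\Gamma(a,\Lambda)=\tfrac12\|Ua-\Lambda y\|^2-\tfrac12\Lambda^2\psi_\star\ge0 .$$
Since $\psi'\ge\frac14$ on $[0,1]$, every nonzero $a\ge0$ satisfies
$$\mathcal E(a/\|a\|_1)^2\le8\,\Gamma(a,\Lambda)/\Lambda^2.\tag{5}$$

The potential is $\Phi=L(a,H)-\Gamma(a,\Lambda)$, where
$$L(a,H)=\log\det G(a,H)-\tfrac12\log\det H+\tfrac12\operatorname{tr}(I-H^{-1}).$$
Initially $\Phi\ge-\frac12$. Because $1-1/x\le\log x$, we always have
$$\Phi\le\log\det G(a,H)-\Gamma(a,\Lambda).\tag{6}$$

**Lemma B.1 (Refreshing does not decrease the potential).** For any $a\ge0$ and $H\succ0$, $L(a,G(a,H))\ge L(a,H)$.

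*Proof.* Use the notation of step 1 of Alg. 1, and let
$$G^+=G(a,G)=I+\sum_ib_i(s_i/\sigma_i)u_iu_i^\top.$$
The map $\xi\mapsto\log\det(I+\sum_ib_ie^{\xi_i}u_iu_i^\top)$ is convex, because the principal minor expansion writes it as a log-sum-exp with nonnegative coefficients. Its gradient at $0$ is $(b_i\sigma_i^2)_i$. Hence
$$\log\det G^+-\log\det G\ge\tfrac12\sum_ib_i\sigma_i^2\log(s_i^2/\sigma_i^2).$$

Let $M=G^{1/2}H^{-1}G^{1/2}$, and let $\zeta_i=G^{-1/2}u_i/\sigma_i$, a unit vector. Then $s_i^2/\sigma_i^2=\zeta_i^\top M\zeta_i$ and $\sum_ib_i\sigma_i^2\zeta_i\zeta_i^\top=I-G^{-1}$. Jensen's inequality gives $\log(\zeta_i^\top M\zeta_i)\ge\zeta_i^\top(\log M)\zeta_i$. Since $\log M\preceq M-I$,
$$\begin{aligned}\log\det G^+-\log\det G&\ge\tfrac12\operatorname{tr}\log M-\tfrac12\operatorname{tr}(G^{-1}\log M)\\&\ge\tfrac12(\log\det G-\log\det H)-\tfrac12\operatorname{tr}H^{-1}+\tfrac12\operatorname{tr}G^{-1}.\end{aligned}$$
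This rearranges to the claim. ∎

### B.2 Effect of each move

**Lemma B.2 (One iteration of SLD).** At the start of every iteration, $a\ge0$ and
$$\tfrac12H\preceq G\preceq2H.\tag{7}$$
Moreover:

(a) An insertion increases $\Phi$ by at least $1/100$.

(b) A reweighting either increases $\Phi$ by at least $1/8$, or shrinks the support of $a$ without decreasing $\Phi$.

(c) At a checkpoint, before doubling, $a\ne0$, $\ \Gamma(a,\Lambda)\le2W+1$, and $\sum_ib_i\sigma_i\le16\Lambda$. Doubling decreases $\Phi$ by at most $3(2W+1)$.

*Proof.* The conditions $a\ge0$ and (7) hold initially. We assume them at the start of an iteration, prove (a)–(c), and show that they are preserved. By (7),
$$2^{-1/2}\le\sigma_i/s_i\le2^{1/2}\quad\text{for all }i\in[n].\tag{8}$$

**Step 1. A quadratic lower model.** For $z\in\mathbb R^n$, let
$$E_z=\sum_i\frac{z_i}{s_i}\,G^{-1/2}u_iu_i^\top G^{-1/2}.$$
Then $G(a+z,H)=G^{1/2}(I+E_z)G^{1/2}$ and $\operatorname{tr}E_z=\sum_ig_iz_i$. Suppose $\|E_z\|_F\le\frac12$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, replacing $a$ by $a+z$ changes $\Phi$ by at least
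$$\sum_ig_iz_i-\langle f,Uz\rangle-\|E_z\|_F^2-\tfrac12\|Uz\|^2.\tag{9}$$

For $z$ supported on $S$, write $|z|^2=\sum_{i\in S}z_i^2/b_i$. Put $\pi_i=\sqrt{b_i}\,G^{-1/2}u_i$, so that $\sum_i\pi_i\pi_i^\top\preceq I$. Using $xx'\le(x^2+x'^2)/2$ and then (8),
$$\|E_z\|_F^2=\sum_{i,l\in S}\frac{z_iz_l}{a_ia_l}\langle\pi_i,\pi_l\rangle^2\le\sum_{i\in S}\frac{z_i^2}{a_i^2}\|\pi_i\|^2=\sum_{i\in S}\frac{z_i^2}{b_i}\frac{\sigma_i^2}{s_i^2}\le2|z|^2.\tag{10}$$

**Step 2. Insertion.** Let $\tau=1/(20\sigma_j)$ and $c_i=b_i\langle u_i,h\rangle$. The move is $z=\tau e_j-c$, and $Gh=\tau u_j$. Thus
$$Uz=\tau u_j-(G-I)h=h,\qquad|c|^2+\|h\|^2=\|h\|_G^2=\tfrac1{400}.$$
Each $c_i$ has absolute value at most $b_i\sigma_i\|h\|_G\le\frac{\sqrt2}{20}a_i$, so $a+z\ge0$.

By (8), $\|E_{\tau e_j}\|_F=\tau g_j=\sigma_j/(20s_j)$ lies in $[\frac1{20\sqrt2},\frac{\sqrt2}{20}]$. Together with (10), this gives $\|E_z\|_F\le\frac{\sqrt2}{10}$. The linear part of (9) is
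$$\tau g_j-\Big\langle\sum_ib_ig_iu_i+f,\ h\Big\rangle=\tau g_j-\tau\langle q,u_j\rangle\ge\frac1{20\sqrt2}.$$
The gain is therefore at least $\frac1{20\sqrt2}-\frac1{50}-\frac1{800}>\frac1{100}$.

**Step 3. Reweighting.** By the definitions of $p$ and $q$,
$$Up=\sum_ib_ig_iu_i-(G-I)q=q-f.\tag{11}$$
For $i\in S$ we have $g_i=p_i/b_i+\langle q,u_i\rangle$, so
$$\sum_ig_ip_i-\langle f,Up\rangle=|p|^2+\langle q-f,Up\rangle=\delta^2.$$
The move is $z=\theta p$ with $\theta\le1/(4\delta)\le\frac14$. By (10), $\|E_z\|_F\le\sqrt2\,\theta\delta<\frac12$. By (9) and (10), the gain is at least $\theta\delta^2-2\theta^2\delta^2\ge\theta\delta^2/2\ge0$. If $\theta=1/(4\delta)$, this is at least $1/8$. Otherwise some coordinate in $S$ becomes zero, and none is added because $p$ is supported on $S$.

**Step 4. Checkpoint.** Here $\delta<1$ and $\langle q,u_i\rangle\ge0$ for all $i\in[n]$. If $a$ were zero, we would have $q=-\Lambda y$ and $\langle q,u_i\rangle=-\Lambda<0$. So $a\neq0$. For every $a'\ge0$,
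$$\tfrac12\|Ua'-\Lambda y\|^2\ge\langle q,Ua'-\Lambda y\rangle-\tfrac12\|q\|^2\ge-\Lambda\langle q,y\rangle-\tfrac12\|q\|^2.$$
Minimizing over $a'$ and using (11) gives
$$\Gamma\le\tfrac12\|f-q\|^2+\langle q,Ua\rangle=\tfrac12\|Up\|^2+W-\sum_{i\in S}s_ip_i .$$
Note that
$$W=\sum_ib_i\sigma_i^2=\operatorname{tr}(I-G^{-1}).\tag{12}$$
By (8), $\sum_ib_is_i^2\le2W$. Cauchy–Schwarz and $\delta<1$ now give $\Gamma\le\frac12+W+\sqrt{2W}\le2W+1$.

Next let $\mu=\|a\|_1$. Since $\sigma_i\le\|u_i\|\le\sqrt2$, (8) gives $W\le2\mu$. The last coordinate of $f$ is $\mu-\Lambda$, and $\Lambda\ge1$, so
$$(\mu-\Lambda)^2\le\|f\|^2=2\Gamma+\Lambda^2\psi_\star\le8\mu+2+\tfrac12\Lambda^2\le8\mu\Lambda+3\Lambda^2.$$
Hence $\mu\le11\Lambda$ and $\sum_ib_i\sigma_i\le\sqrt2\mu\le16\Lambda$. Doubling $(a,\Lambda)$ multiplies $\Gamma$ by $4$ and does not decrease $L$, which completes (c).

**Step 5. Preserving (7).** Let $a'$ be the new weights and $G'=G(a',H)$. Every move gives $\frac12G\preceq G'\preceq2G$. This follows from $\|E_z\|_F\le\frac12$ in Steps 2 and 3, and from $G'=2G-I$ in Step 4. Therefore $\frac14H\preceq G'\preceq4H$, and $\|u_i\|_{G'^{-1}}/s_i\in[\frac12,2]$ for all $i$. By (3), $\frac12G'\preceq G(a',G')\preceq2G'$. This is (7) after the refresh $H\gets G'$. ∎

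### B.3 Proof of Thm. 1: MMD guarantee for SLD

The initial certificate is valid because $\mathcal E(e_1)\le\kappa$. Later certificates are valid by (5) and Lem. B.2(c). Only insertions enlarge the support, each by at most one point, so $\|w\|_0\le T$. To bound $\hat\varepsilon$, we let the algorithm run indefinitely.

Call an insertion or reweighting *productive* if it gains at least $1/100$. By Lem. B.2, every insertion is productive, and each unproductive reweighting removes a previously inserted point. So at any time the unproductive reweightings number at most the productive moves.

**Step 1. Checkpoints recur.** At the start of any iteration, $\sum_ib_i\sigma_i\le\sqrt2\mu$ with $\mu=\|a\|_1$. Apply (6) and Lem. A.1 with $t=25$, for which $\nu_t^2\le1/25$:
$$\Phi\le51+2\log(1+\sqrt2\mu)+\tfrac{4e}{25}\mu^2-\tfrac12(\mu-\Lambda)^2+\tfrac14\Lambda^2 .$$
Since $4e/25<1/2$, $\Phi$ is bounded above for fixed $\Lambda$. By Lems. B.1 and B.2, only finitely many iterations can pass without a checkpoint. Number the checkpoints $l=0,1,\dots$, so that $\Lambda=2^l$ at checkpoint $l$. Let $b^{(l)},G_l,W_l$ be the values of $b,G,W$ there.

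**Step 2. Bound the sum of the $W_l$.** Fix $t\ge1$, and let $N\ge0$ be the least integer with $2^N\ge\sqrt t/\nu_t$. By Lem. 1(a), $1\le\sqrt t/\nu_t\le\sqrt t\,e^t$. Hence $2^N\le2\sqrt t/\nu_t$ and $N=O(t)$. All constants in this proof are universal.

We combine the first $N+1$ checkpoints into one matrix:
$$\hat b=\sum_{l=0}^N2^{(N-l)/2}b^{(l)},\qquad\widehat G=I+\sum_i\hat b_iu_iu_i^\top .$$
Since $\widehat G\succeq G_l$ for each $l\le N$, Lem. B.2(c) gives
$$\sum_i\hat b_i\|u_i\|_{\widehat G^{-1}}\le\sum_{l=0}^N2^{(N-l)/2}\cdot16\cdot2^l\le55\cdot2^N\le110\sqrt t/\nu_t .$$
Applying Lem. A.1 with $B=110\sqrt t/\nu_t$ yields
$$\log\det\widehat G=O(t).\tag{13}$$

Let $(\lambda_i)$ be the eigenvalues of $\widehat G-I$. We have $G_l-I\preceq2^{-(N-l)/2}(\widehat G-I)$, so (12) and eigenvalue monotonicity give $W_l\le\sum_i\psi(2^{-(N-l)/2}\lambda_i)$. For $x\ge0$,
$$\log(1+x)-\log(1+x/\sqrt2)\ge(1-2^{-1/2})\psi(x)\ge\tfrac14\psi(x).$$
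Summing over $l$ telescopes, and we obtain
$$\sum_{l=0}^NW_l\le4\sum_i\log(1+\lambda_i)=4\log\det\widehat G=O(t).\tag{14}$$

**Step 3. Count iterations.** Let $P$ be the number of productive moves before checkpoint $N$. Lems. B.1 and B.2 and (6) give
$$-\frac12+\frac P{100}-3\sum_{l<N}(2W_l+1)\le\log\det G_N\le\log\det\widehat G.$$
By (13) and (14), $P=O(t)$. Checkpoint $N$ is thus completed within $2P+N+1=O(t)$ iterations. Its certificate satisfies
$$\varepsilon'^2=8(2W_N+1)/4^N\le O(t)\,\nu_t^2/t=O(\nu_t^2).$$

So there is a universal $C\ge e$ such that, for each $t\ge1$, we have $\hat\varepsilon\le C\nu_t$ within $Ct$ iterations. If $T\ge C$, take $t=T/C$. If $T<C$, then $C\nu_{T/C}\ge C/e\ge1\ge\hat\varepsilon$. The covering number statement follows from Lem. 1(b).

**Step 4. Runtime.** Computing $\kappa$ takes $n$ kernel evaluations. Let $\mathcal V$ be the span of $y$ and the vectors inserted so far. Its dimension never exceeds $\rho:=\min(T,\operatorname{rank}K)+1$. The vectors $f$ and $q$ lie in $\mathcal V$, and $G$ and $H$ act as the identity on $\mathcal V^\perp$.

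We store the coordinates of the projections of all $u_i$ onto $\mathcal V$ in an orthonormal basis. At an insertion, we first add $u_j$ to $\mathcal V$ by a Gram–Schmidt step, which uses one column of $K$ and $O(n\rho)$ operations. Finding $j$ costs $O(n\rho)$. The quantities $s_i,\sigma_i,g_i$ are needed only for $i\in S\cup\{j\}$, so the rest of an iteration costs $O(T\rho^2)$. The total is
$$O(nT\rho+T^2\rho^2)\tag{15}$$
operations, which is $O(nT^2+T^4)$. ∎

## C Proof of Thm. 2: MMD guarantee for Low-rank SLD

**Accuracy.** The Cholesky residual $K-FF^\top$ is positive semidefinite, so all of its entries are at most $\varepsilon^2/4$. Step 2 terminates by Thm. 1 and Lem. 1(a). Since $F^\top w=F^\top w'$ and $FF^\top\preceq K$,
$$w^\top Kw\le\|F^\top w'\|^2+\tfrac{\varepsilon^2}4\le\min_{\tilde w\in\Delta_{n-1}}\|F^\top\tilde w\|^2+\tfrac{\varepsilon^2}2\le\mathrm{MMD}_{\mathrm{OPT}}^2+\varepsilon^2.$$

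**Rank.** Suppose that at least $j$ pivots are taken. The determinant of their kernel submatrix is the product of their residual diagonal entries, so $D_j>(\varepsilon/2)^j$. Let $\eta=\frac\varepsilon2e^{-\ell}/\sqrt j$ and $t=A\log^\alpha(e/\eta)$. By Lem. 1(b) and (1), $D_j\le e^t(\varepsilon/2)^je^{-\ell j}$. Hence
$$j\ell<A\big(1+\log(2/\varepsilon)+\ell+\tfrac12\log j\big)^\alpha .$$
Take $j=\lceil c_1A\ell^{\alpha-1}\rceil$ with $c_1\ge1$. Then $\log j\le\log(2c_1)+\alpha\ell$ and $1+\log(2/\varepsilon)\le2\ell$. The display therefore implies
$$c_1<\big(3+\tfrac\alpha2+\tfrac12\log(2c_1)\big)^\alpha .$$
This fails for a large enough $c_1$ depending only on $\alpha$. So $r=O_\alpha(A\ell^{\alpha-1})$.

**Cost.** Step 1 uses $n(r+1)$ kernel evaluations and $O(nr^2)$ operations. By Thm. 1 and Lem. 1(b, c), step 2 stops within
$$T=\lceil CA\log^\alpha(2eC/\varepsilon)\rceil=O_\alpha(A\ell^\alpha)$$
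iterations. A column of $FF^\top$ costs $O(nr)$, so (15) bounds the cost of step 2 by $O(nT(r+1)+T^2(r+1)^2)$.

Step 3 repeatedly finds an affine dependence among $r+2$ rows of $F$ in the support and moves the weights along it until one vanishes. This costs $O(T(r+1)^3)$ in total. Substituting the bounds on $r$ and $T$ completes the proof. ∎

## D Equal-Weighted Debiased Compression

### D.1 MMD guarantee for Round

**Proposition D.1 (Round guarantee).** Let $w\in\Delta_{n-1}$ and $s=\|w\|_0$. In $O(s^4)$ operations, using only $K_{\operatorname{supp}(w)}$, Alg. 3 returns $\bar w\in\Delta_{n-1}\cap(\mathbb N_0/m)^n$ with
$$\bar w^\top K\bar w\le w^\top Kw+\frac8{m^2}\sum_{j=1}^{s-1}j\nu_j^2 .$$

*Proof.* The case $s=1$ is trivial, so let $s\ge2$. The algorithm preserves $z\ge0$ and $\mathbf 1^\top z=m$. In particular $|J|\ne1$, so the direction $p$ exists. Each pass makes another coordinate integral, which gives the runtime.

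For $2\le j\le n$, define
$$\rho_j=\max_{|J|=j}\ \min\{p^\top Kp:\ \operatorname{supp}(p)\subseteq J,\ \|p\|=1,\ \mathbf 1^\top p=0\},$$
and set $\rho_1=\rho_2$. This sequence is nonincreasing, because enlarging $J$ cannot increase the minimum.

Let $|J|=j+1$. By the Courant–Fischer theorem, the inner minimum is at most the $j$-th largest eigenvalue of $K_J$. The product of the $j$ largest eigenvalues is at most the $j$-th elementary symmetric polynomial of the eigenvalues. That polynomial equals the sum of the $j\times j$ principal minors, which is at most $(j+1)D_j^2$. Using (1) with $t=j$,
$$\rho_{j+1}\le(j+1)^{1/j}D_j^{2/j}\le2e^2j\nu_j^2.\tag{16}$$

Let $j_1>j_2>\cdots$ be the sizes of $J$ in successive passes, followed by a final $0$. Let $(z^{(l)},\lambda_l)$ be the state after pass $l$, with $z^{(0)}=mw$ and $\lambda_0=0$. Since $(\rho_j)$ is nonincreasing, $\lambda_l\le\rho_{j_l}$.

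Along the segment used in pass $l$, the function $z^\top Kz+\lambda_lV(z)$ is quadratic with leading coefficient $p^\top Kp-\lambda_l\le0$. Its value at the better endpoint is thus at most its value at $z^{(l-1)}$. Also $V(z^{(l-1)})\le j_l/4$. So $\Psi_l=z^{(l)\top}Kz^{(l)}+\lambda_lV(z^{(l)})$ satisfies
$$\Psi_l\le\Psi_{l-1}+(\lambda_l-\lambda_{l-1})j_l/4.$$
At termination $V=0$. Summing by parts,
$$m^2(\bar w^\top K\bar w-w^\top Kw)\le\frac14\sum_l\lambda_l(j_l-j_{l+1})\le\frac14\sum_{j=1}^s\rho_j\le\frac12\sum_{j=2}^s\rho_j .$$
Now apply (16) and $e^2<8$. ∎

### D.2 Proofs of Thm. 3 and Cor. 2

Thm. 3 follows from Thm. 1 and Prop. D.1 with $s\le T$. Round needs only entries of $K$ that SLD has already read.

For Cor. 2(a), substitute (2) into Thm. 3:
$$\mathcal E(w)^2=O_\alpha\Big(\bar\kappa^2A^{2/\alpha}\Big(T^{-2/\alpha}+m^{-2}\sum_{j<T}j^{1-2/\alpha}\Big)\Big).$$
With $T=\lceil m^{\min(1,\alpha)}\rceil\le m$, both inner terms are $O_\alpha(\varphi_\alpha(m)^2)$.

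For Cor. 2(b), Thm. 2 and Prop. D.1 give $\mathcal E(w)^2\le m^{-2}(1+8\sum_{j\ge1}j\nu_j^2)$. Let $j_0=A\log^\alpha(eA)\ge A$. By Lem. 1(a), the terms with $j\le j_0$ sum to at most $\kappa^2j_0$. For $j>j_0$, (2) gives $\nu_j^2\le(e/A)\exp(-(j/A)^{1/\alpha})$. Since $\sum_jj\exp(-(j/A)^{1/\alpha})=O_\alpha(A^2)$, these terms sum to $O_\alpha(A)$. This proves the error bound.

Round adds $s^2\le ns$ kernel evaluations and $O(s^4)$ operations, where $s\le r+1$. Both are within the bounds of Thm. 2. ∎

## E Lower Bounds

We first describe a family of Gram matrices that can be realized in $\mathcal K$ and then choose hard instances from it.

### E.1 Constructing kernels

For positive scales $\omega_1,\dots,\omega_r\le1$, let
$$Z(\eta)=\#\Big\{z\in\mathbb Z^r:\ \sum_j(\eta z_j/\omega_j)^2\le1\Big\}.$$
Call the scales *admissible* if, for all $\eta\in(0,1)$, $\log Z(\eta)$ is at most $\mathfrak C\eta^{-\alpha}$ in the PolyGrowth case or $\mathfrak C\log^\alpha(e/\eta)$ in the LogGrowth case. Shrinking the scales preserves admissibility.

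**Lemma E.1 (Realizing a Gram matrix).** Let the scales be admissible, and let $v_1,\dots,v_n$ lie in the convex hull of $\{\pm\omega_je_j:j\in[r]\}$. Then some $k\in\mathcal K$ has $K_{il}=\langle v_i,v_l\rangle$ for all $i,l\in[n]$.

*Proof.* Choose smooth functions $\chi_i$ with disjoint supports such that $|\chi_i|\le1=\chi_i(x_i)$ and $\int\chi_i\,d\mathbb P=0$. To do so, fix a bump near $x_i$ whose support avoids $x_i$, and subtract a suitable small multiple of it from a sufficiently narrow bump at $x_i$.

Let $\phi(x)=\sum_i\chi_i(x)v_i$ and $k(x,x')=\langle\phi(x),\phi(x')\rangle$. This kernel is mean-zero, is bounded by $1$, and has the required matrix. Its unit ball is $\{\langle\xi,\phi(\cdot)\rangle:\|\xi\|_2\le1\}$.

Round each $\omega_j\xi_j$ toward zero to a multiple of $\eta$. The rounded $\xi$ stays in the unit ball and takes at most $Z(\eta)$ values. Since $\phi(x)$ lies in the convex hull of $\{\pm\omega_je_j\}$, the function changes by at most $\eta$ at every $x$. Hence $\mathcal N_k(\mathbb R^d,\eta)\le Z(\eta)$. ∎

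**Lemma E.2 (Admissible scales).**

(a) For PolyGrowth, there is $c_0=c_0(\mathfrak C,\alpha)>0$ such that $\omega_j=c_0j^{1/2-1/\alpha}$, $j\in[r]$, is admissible for every $r$.

(b) For LogGrowth, $r$ copies of a scale $\omega\le\frac12$ are admissible if $r\le\mathfrak C\log^{\alpha-1}(e/\omega)$.

*Proof.* (a) Let $\tau=2/\alpha-1>0$, $s=(c_0/\eta)^\alpha$, and $\vartheta(x)=\sum_{z\in\mathbb Z}e^{-xz^2}$. Then $s\eta^2/\omega_j^2=(j/s)^\tau$, so
$$Z(\eta)\le\sum_{z\in\mathbb Z^r}\exp\Big(s-s\sum_j(\eta z_j/\omega_j)^2\Big)=e^s\prod_{j=1}^r\vartheta\big((j/s)^\tau\big).$$
The function $\log\vartheta$ is positive and decreasing. Therefore
$$\log Z(\eta)\le s\Big(1+\int_0^\infty\log\vartheta(x^\tau)\,dx\Big).$$
The integral is finite, because $\log\vartheta(x)$ is $O(\log(1/x))$ near $0$ and $O(e^{-x})$ near $\infty$. Any small enough $c_0\le1$ works.

(b) If $\eta>\omega$, then $Z(\eta)=1$. Otherwise $Z(\eta)\le(3\omega/\eta)^r\le(e/\eta)^r$, and $r\le\mathfrak C\log^{\alpha-1}(e/\eta)$. ∎

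### E.2 Proof of Thm. 4: Size and evaluation lower bounds

For (a) and (b), set $r=\lfloor c_2m_\star(\varepsilon)\rfloor$ and $\omega=4\varepsilon\sqrt r$. Choose $c_2\le\frac14$ and then $\varepsilon_0$ small enough that $r\ge64$ and $r$ copies of $\omega$ are admissible. For PolyGrowth, admissibility follows from Lem. E.2(a) once $r\le(c_0/(4\varepsilon))^\alpha$, since then $\omega\le c_0r^{1/2-1/\alpha}$. For LogGrowth, it follows from Lem. E.2(b), since $\omega\le\sqrt\varepsilon\le\frac12$ for small $\varepsilon$. Note that $n\ge4r$. Every instance below belongs to $\mathcal K$ by Lem. E.1.

**Proof of (a).** Assign colors $\iota_1,\dots,\iota_n\in[r]$ so that every color occurs, and let $v_i=\frac\omega2(e_{\iota_i}-\mathbf 1/r)$. Giving each color total weight $1/r$ shows that $\mathrm{MMD}_{\mathrm{OPT}}=0$. If $\mathbf 1^\top w=1$ and $\|w\|_0\le r/2$, then at least $r/2$ colors receive no weight. Hence
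$$\mathrm{MMD}(w)=\frac\omega2\Big\|\sum_iw_ie_{\iota_i}-\frac{\mathbf 1}r\Big\|\ge\frac\omega{2\sqrt{2r}}>\varepsilon .$$

**Proof of (b).** Draw colors $\iota_1,\dots,\iota_n$ uniformly from $[r]$ and an index $i_\star$ uniformly from $[n]$, all independently. The *null* instance has $v_i=\omega e_{\iota_i}$ for every $i$. The *planted* instance is the same except that $v_{i_\star}$ is negated. By averaging, it suffices to show that a deterministic algorithm making at most $Q\le nr/32$ queries succeeds on the planted instance with probability less than $1/2$.

Run the algorithm on the null instance, and call its output $w$. Say that $i$ is *matched* if some off-diagonal query involving $i$ returns a nonzero value. We claim that the expected number of matched indices is at most $8Q/r$.

Consider an off-diagonal query involving an index $i$ that is so far unmatched and has appeared in fewer than $r/2$ earlier queries. Condition on the history and on all other colors. Then $\iota_i$ is uniform on the colors not held by its earlier query partners, and there are more than $r/2$ of these. So the query matches $i$ with probability at most $2/r$. Each query involves two indices, so at most $4Q/r$ indices become matched in this way in expectation. Every other matched index appears in at least $r/2$ queries, and there are at most $4Q/r$ such indices. This proves the claim.

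Since $i_\star$ is independent of the null run, it is matched with probability at most $8Q/(nr)\le\frac14$. Its color is shared by no other index with probability $(1-1/r)^{n-1}\le e^{-3}<0.05$. Outside these two events, the planted run sees the same answers and returns the same $w$, and the planted instance has $\mathrm{MMD}_{\mathrm{OPT}}=0$. Writing $z=\sum_iw_ie_{\iota_i}$, success then requires
$$\big\|z-2w_{i_\star}e_{\iota_{i_\star}}\big\|\le\frac\varepsilon\omega=\frac1{4\sqrt r}\le\frac1{32}.$$

Since $\mathbf 1^\top z=1$, Cauchy–Schwarz gives $|1-2w_{i_\star}|\le\frac14$. So coordinate $\iota_{i_\star}$ of $z$ is at least $\frac34-\frac1{32}$, and all other coordinates are at most $\frac1{32}$. Thus $i_\star$ must lie in one particular color class, which is determined by the null run. If $n_1,\dots,n_r$ are the class sizes, this has probability at most
$$\frac{\mathbb E\max_jn_j}n\le\frac{(\mathbb E\sum_jn_j^2)^{1/2}}n\le\sqrt{\frac1r+\frac1n}<0.14 .$$
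The success probability is therefore below $0.25+0.05+0.14<\frac12$.

**Proof of (c).** Now let $r=2m$. For PolyGrowth, take the scales of Lem. E.2(a). For LogGrowth, take $\omega_1$ to be a constant small enough to be admissible on its own by Lem. E.2(b), and set $\omega_j=0$ for $j>1$, so that only the first coordinate is used. Assign colors $\iota_i\in[r]$ so that every color occurs, and let
$$v_i=\frac12\Big(\omega_{\iota_i}e_{\iota_i}-\frac1r\sum_{j=1}^r\omega_je_j\Big).$$
Again $\mathrm{MMD}_{\mathrm{OPT}}=0$. An equal-weighted coreset of size $m$ gives each color a total weight in $\mathbb N_0/m$, which differs from $1/r$ by at least $1/(2m)$. Hence
$$\mathrm{MMD}(w)^2\ge\frac1{16m^2}\sum_{j=1}^{2m}\omega_j^2 .$$
The sum equals $c_0^2\sum_{j\le2m}j^{1-2/\alpha}$ for PolyGrowth and $\omega_1^2$ for LogGrowth. In both cases the right side is at least $c^2\varphi(m)^2$ for a constant $c>0$ depending only on $(\mathfrak C,\alpha)$. ∎
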